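# NEARLY FAITHFUL DECOMPOSITIONS OF THE IDENTITY REGAIN SELECTIVE CONTROL AT CAPACITY 2d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parameter decomposition splits a weight matrix into $C$ gated rank-one components. For the identity weight on $d$ independent uniform signs, it was recently shown that no sparsest mask-faithful decomposition can erase one behavior and keep the rest, whatever the capacity $C$. We determine how much of this survives when faithfulness is approximate. With $C=2d$, an explicit decomposition uses half a gate more than the optimum $d/2$ and has all-mask preactivation MSE at most $2/d$ per behavior. It erases any one behavior with no damage, using coefficients in $[-1,1]$. The control comes from components whose gates are always zero. The factor two is sharp. Among decompositions with $(1/2+o(1))d$ expected gates and vanishing mask error per behavior, the least average squared edit error is $[1-C/(2d)]_+ + o(1)$ for coefficients in $[-1,1]$. For unbounded coefficients it is $[3/2-C/d]_+ + o(1)$. Finally, with at most $2d/3$ expected gates and coefficients bounded by $B\ge1$, exact erasure of every set of $k\le d/2$ behaviors requires total RMS mask error of order $\sqrt{k}/B$, and this order is attained.

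## 1 INTRODUCTION

Parameter decomposition methods look for rank-one components of which few are needed on any one input. The others should be removable in any combination (Braun et al., 2025; Bushnaq et al., 2025; 2026). Anonymous (2027), which we call MF, proves that this goal can conflict with editing. For the identity weight on $d$ independent signs, the optimal expected gate count is $d/2$, and at every optimum erasing one behavior erases a second. MF also bounds the collateral of approximate optima of a penalized objective, with an instance at $d=16$. Neither theorem restricts the capacity. However, the second needs the mask error *summed over all behaviors* to be small, and the bounds that MF certifies for trained dictionaries weaken as capacity grows. Does the obstruction persist when only the mask error *per behavior* is small?

We show that the answer depends on capacity, and we find the threshold. With $2d$ components, a nearly optimal gate count and vanishing mask error per behavior are compatible with perfect erasure by bounded coefficients (Theorem 1). Below $2d$, the best edit error of such decompositions follows the line $1-C/(2d)$ asymptotically. With unbounded coefficients the threshold moves to $3d/2$ (Theorem 2, Proposition 1). The lower bounds are uniform in the dimension and assume nothing about the norms or conditioning of the components.

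These results show how far the finite-penalty theorem of MF can be extended. For a large penalty $\lambda$, coefficient bound $B$ and small noise, its conclusion fails once $d$ exceeds a constant multiple of $1+\lambda/B^2$. A version for all widths holds if the capacity stays a fixed fraction below $2d$ and the approximation is close enough (Corollary 1). We also find the order of the mask error needed to erase $k$ behaviors together (Theorem 3).

**Scope.** All results concern the identity weight and independent signs, with Gaussian noise where stated. Mask error is measured on preactivations. The constructions transfer to the outputs of any Lipschitz head that vanishes at zero, including GELU and SiLU. For the lower bounds, passing from output mask error to preactivation mask error needs a lower Lipschitz bound, as in the finite-penalty theorem of MF. We make no claim about which decompositions training finds.

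## 2 SETUP: GATES, MASK ERROR, AND EDIT ERROR

**Task.** The input is $X=S+\sigma Z\in\mathbb R^d$. Here $S$ is uniform on $\{\pm1\}^d$, $Z$ is an independent standard Gaussian vector, and $\sigma\ge0$. The target weight is $I_d$, and behavior $j$ applies a head $\phi$ to preactivation $j$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

**Atoms, gates, and mask error.** A decomposition of capacity $C$ consists of atoms $A_1,\dots,A_C$ of rank at most one with $\sum_iA_i=I_d$, and measurable gates $g_i:\mathbb R^d\to[0,1]$. Its gate count $K$ and total mask error $\eta$ are

$$K=\mathbb E\sum_i g_i(X),\qquad \eta^2=\mathbb E\,e(X)^2,\qquad e(x)=\sup_{g_i(x)\le m_i\le1}\Big\|\sum_i m_iA_ix-x\Big\|. \tag{1}$$

The mask MSE per behavior is $\eta^2/d$. Note that $K$ is at most the expected number of positive gates, and at most $\mathbb E\sum_i g_i^\gamma$ for $0<\gamma\le1$. Our lower bounds therefore apply to those counts too. Our constructions have binary gates, for which all the counts agree.

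**Edits.** An edit replaces $I_d$ by $I_d-E$, where $E=\sum_iw_iA_i$. The ideal edit for behavior $j$ is $e_je_j^\top$. For $1\le B\le\infty$, the *edit error* is

$$\mathcal E_B=\frac1d\sum_{j=1}^d\ \min_{\|w\|_\infty\le B}\Big\|\sum_iw_iA_i-e_je_j^\top\Big\|_F^2. \tag{2}$$

If $\mathcal E_B=0$ and $\phi(0)=0$, each behavior can be set to zero on all inputs while every other output is unchanged. Conversely, suppose also that $\phi(t)-\phi(-t)=qt$. Then the erasure MSE plus the collateral MSE of an edit $E$ is at least $\frac{q^2}{4}\|E-e_je_j^\top\|_F^2$ (MF, Lemma 1).

## 3 COMPONENTS THAT ARE NEVER ON RESTORE CONTROL

**Theorem 1 (Perfect control at capacity $2d$).** *For every $d\ge1$, $\sigma\ge0$ and $1\le B<\infty$, there is a decomposition with $C=2d$ and binary gates such that*

$$K=\frac{d+1}{2},\qquad \mathcal E_B=0,\qquad \eta\le\sigma\sqrt d+\frac{\sqrt{2(1+\sigma^2)}}{B}. \tag{3}$$

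Let $f_1,\dots,f_d$ be an orthonormal basis whose entries have magnitude at most $\sqrt{2/d}$, and put $\beta=\sqrt{2/d}/B$. The atoms are as follows.

| Type | Atom | Gate |
|---|---|---|
| spoke, $2\le j\le d$ | $e_j(e_j-e_1)^\top$ | $1$ if $x_jx_1<0$, otherwise $0$ |
| dormant, $1\le a\le d$ | $\beta f_ae_1^\top$ | always $0$ |
| hub | $(\mathbf 1-\beta\sum_af_a)e_1^\top$ | always $1$ |

The proof is in Appendix A. Spoke $j$ differs from the ideal edit by $e_je_1^\top$, so all $d$ defects lie in one column. The dormant atoms can add coherently to repair any one of them. Their outputs are orthogonal, so no mask extracts more than a constant error from all of them together. By comparison, one dormant atom $e_je_j^\top/B$ for each behavior would produce mask error $\sqrt d/B$.

The dormant atoms are essential. Suppose the edits $E_j$ use only the spokes and the hub. Then the vectors $E_jS$ lie in a subspace of expected dimension at most $(d+1)/2$, while their targets $S_je_j$ are orthonormal. The average squared edit error is therefore at least $(d-1)/(2d)$.

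**Remark 1 (Deletion suffices).** Suppose a Hadamard matrix of order $d+1$ exists. Normalize one row to all ones, remove that row, and call the columns $h_a\in\{\pm1\}^d$. Take the hub $\mathbf 1e_1^\top$ and the dormant atoms $\frac{2}{d+1}h_ae_1^\top$, which sum to zero. Those with $(h_a)_j=1$ sum to $e_je_1^\top$. For $t_a\in[0,1]$ we have $\|\frac{2}{d+1}\sum_a(t_a-\frac12)h_a\|\le1$. So at $\sigma=0$ and $C=2d+1$, coefficients in $\{0,1\}$ give perfect erasure with $\eta\le1$.

## 4 THE CAPACITY THRESHOLD IS SHARP

**Theorem 2 (Edit error at every capacity).** *There is an absolute constant $c$ with the following property. Let $d\ge2$, $\sigma\ge0$ and $\epsilon>0$, and take any decomposition with $K\le(\frac12+\epsilon)d$.*

*(i) If $1\le B<\infty$ and $B\eta\le\epsilon\sqrt d$, then*

$$\mathcal E_B\ \ge\ 1-\frac{C}{2d}-c\,\epsilon^{1/4}.$$

*(ii) If $\eta\le\epsilon\sqrt d$, then*

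$$\mathcal E_\infty\ \ge\ \frac32-\frac Cd-c\,\epsilon^{1/4}.$$

The proof is in Appendices B and C. Both lines are attained.

**Proposition 1 (Matching decompositions).** *Let $d\ge2$ and $\sigma\ge0$.*

*(i) For $d\le C\le2d$ and $1\le B<\infty$, some decomposition of capacity $C$ has $K\le d/2+1$, mask error as in (3), and $\mathcal E_B\le1-C/(2d)$.*

*(ii) For $d\le C\le3d/2$ and $\delta>0$, some decomposition of capacity $C$ has $K\le d/2+1$, $\eta\le\sigma\sqrt d+\delta$, and $\mathcal E_\infty\le3/2-C/d$.*

Fix a finite $B\ge1$, and let $d\to\infty$ and $\sigma\to0$. Among decompositions with $K/d\to1/2$ and $\eta^2/d\to0$, the best possible edit errors are therefore

$$\mathcal E_B=\Big[1-\frac{C}{2d}\Big]_++o(1),\qquad \mathcal E_\infty=\Big[\frac32-\frac Cd\Big]_++o(1).$$

Each atom beyond the first $d$ removes half a unit of total squared error when coefficients are bounded, and one unit when they are not.

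### 4.1 FINITE PENALTIES

We return to the penalized objective of MF. Let $\alpha|t-t'|\le|\phi(t)-\phi(t')|\le|t-t'|$ with $0<\alpha\le1$. Let $e_\phi$ be the all-mask error of the outputs, so that $\alpha e\le e_\phi\le e$. For $0<\gamma\le1$, put

$$J=\mathbb E\sum_ig_i(X)^\gamma+\lambda\,\mathbb E\,e_\phi(X)^2.$$

To show that a decomposition is nearly optimal, we need a lower bound on $J$ that covers every capacity.

**Proposition 2 (Gate floor).** *For every $\sigma\ge0$, every decomposition satisfies $K\ge d/2-4\sqrt{2\pi d}\,\eta$. Hence $J\ge d\big(\frac12-\frac{8\pi}{\alpha^2\lambda}\big)$.*

**Corollary 1 (Approximate optima).** *Let $d$ be even, $0<\xi\le1$, $1\le B<\infty$, $\lambda\ge200/(\alpha^2\xi)$ and $\lambda\sigma^2\le\xi/16$.*

*(i) If $d\ge70(1+\lambda/B^2)/\xi$, the decomposition of Theorem 1 is within a factor $1+\xi$ of the infimum of $J$ over all capacities. It has $\mathcal E_B=0$.*

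*(ii) Every decomposition within a factor $1+\xi$ of the infimum of $J$ at its own capacity $C$ satisfies*

$$\mathcal E_B\ge1-\frac{C}{2d}-c\Big(\xi+\frac{2B}{\alpha\sqrt\lambda}\Big)^{1/4}.$$

For comparison, take the head of MF's Corollary 2, with $\alpha=1/2$, $\gamma=0.4$ and $\xi=0.05$, and let $\lambda$ and $\sigma$ satisfy the hypotheses above. The calculation in MF gives every 5%-approximate optimum average collateral at least $0.074$ at erasure MSE $0.01$, provided $d\le1.6\times10^{-4}\lambda/B^2$. Part (i) gives a 5%-approximate optimum with no collateral once $d\ge1400(1+\lambda/B^2)$. The constants are far apart, but the scale $\lambda/B^2$ is correct. Our noise hypothesis allows $(\lambda,\sigma)=(10^5,10^{-4})$. It does not allow the pair $(10^5,10^{-3})$ used in MF.

## 5 ERASING SEVERAL BEHAVIORS TOGETHER

Adding $k$ single-behavior edits may take the coefficients outside their box. Say that a decomposition *erases* a set $U$ of behaviors if $\sum_iw_iA_i=\sum_{j\in U}e_je_j^\top$ for some $w$ with $\|w\|_\infty\le B$.

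**Theorem 3 (Square-root law).** *Let $\sigma=0$, $d\ge3$, $1\le k\le d/2$ and $1\le B<\infty$.*

*(i) Some decomposition with $C=3d$ and $K=(d+1)/2$ erases every set of size at most $k$ and has $\eta\le c_0\sqrt k/B$, where $c_0$ is absolute.*

*(ii) At any capacity, a decomposition with $K\le2d/3$ that erases every set of size $k$ has $\eta\ge\sqrt k/(34B)$.*

The proof is in Appendix D. For fixed $B$ and this gate budget, vanishing mask error per behavior is compatible with erasing all sets of size $k\le d/2$ exactly when $k=o(d)$.

## 6 RELATED WORK

**Parameter decomposition and control.** The task, the edit model and the paired decomposition come from MF, which is the closest work. Its Theorem 2 already implies that perfect single-behavior control needs $B\eta$ bounded below when $K/d$ is bounded away from one. Theorem 1 shows that this order cannot be improved. Theorem 3(ii) applies MF's leakage and rank arguments to random sets. Theorem 2 needs a different argument, because it allows $B\eta$ to be a small multiple of $\sqrt d$. The optimized objectives originate with Braun et al. (2025) and Bushnaq et al. (2025; 2026). An earlier example in which sparsity selects a $45^\circ$ rotation of independent coordinates is due to Bénichou & Saito (2001).

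**What gates leave out.** Bushnaq et al. (2026) count a component as alive when its mean gate exceeds $10^{-6}$. Our dormant atoms are dead by that test, yet they reduce the edit error from about $1/2$ to zero. Sønderbek et al. (2026) find experimentally that sparse importance values need not mean a sparse decomposition. Vigouroux & Sharkey (2026) report preliminary evidence of redundant mechanisms in residual components.

**Spread representations.** Writing a vector with many small coefficients goes back to Kashin (1977). Lyubarskii & Vershynin (2010) use such representations to tolerate corrupted coefficients. We apply their idea to the single column in which the spokes leave their defects.

**Tensor decompositions.** Perfect control expresses $\sum_je_j\otimes e_j\otimes e_j$ as a sum of $C$ product tensors. By the splitting theorem of Lovitz & Petrov (2021), if the $C+d$ terms of this identity form a connected matroid, then $C\ge2d-1$. This is an exact algebraic precedent for the number $2d$. It does not involve gates or masks, and it gives no bound on approximation error. Robust uniqueness results such as Bhaskara et al. (2014) assume bounded factors and small error, whereas Theorem 2 covers constant relative error.

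## 7 LIMITATIONS AND CONCLUSION

Theorem 2 applies to gate counts near $d/2$, and we do not know the trade-off for counts between $d/2$ and $d$. Its constant is not optimized, so it gives no useful numbers for small trained dictionaries. The widths in Corollary 1(i) are very large when $\lambda$ is large. Our controllable decompositions are approximate optima, and their total mask error does not vanish at fixed $B$. They are consistent with both theorems of MF.

On this task, the obstruction to bounded edits is stable below capacity $2d$ and disappears at $2d$. An evaluation of selective control should therefore report the capacity and the coefficient range, and say whether dead components may be edited.

## AI USE STATEMENT

An AI model derived the results and wrote the text. No experiments or machine verification were performed. All proofs are in Appendices A–D.

## A PROOFS OF THE CONSTRUCTIONS

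Because the atoms sum to $I_d$, the mask error can be written as

$$e(x)=\sup_{0\le t_i\le1-g_i(x)}\Big\|\sum_it_iA_ix\Big\|. \tag{4}$$

The signs of $X$ are uniform and independent of its magnitudes. Also $\operatorname{Var}|X_1|=\operatorname{Var}|1+\sigma Z_1|\le\sigma^2$.

*Proof of Theorem 1.* Let $f_a$ be the columns of the orthogonal Hartley matrix

$$F_{ja}=d^{-1/2}\big(\cos(2\pi ja/d)+\sin(2\pi ja/d)\big),$$

whose entries have magnitude at most $\sqrt{2/d}$. The spokes sum to $I_d-\mathbf 1e_1^\top$ and the other atoms sum to $\mathbf 1e_1^\top$. Each spoke is on with probability $1/2$, so $K=1+(d-1)/2$.

To erase behavior $j$, give dormant atom $a$ the coefficient $F_{ja}/\beta\in[-B,B]$. These atoms contribute $FF^\top e_je_1^\top=e_je_1^\top$. For $j=1$ this is the ideal edit. For $j\ge2$, adding spoke $j$ with coefficient one gives $e_je_j^\top$.

In (4), the dormant atoms contribute a vector of norm at most $\beta\sqrt d\,|x_1|=\sqrt2|x_1|/B$. The spokes contribute a vector of squared norm at most

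$$\sum_{j\ge2}\mathbf 1[x_jx_1\ge0]\,(|x_j|-|x_1|)^2.$$

The expectation of this sum is $(d-1)\operatorname{Var}|X_1|\le d\sigma^2$. Minkowski's inequality gives (3). □

*Proof of Proposition 1.* We take direct sums, under which $K$ and $\eta^2$ add. A *pair block*, as in MF, has the atoms $H_\pm=\frac12(e_j\pm e_k)(e_j\pm e_k)^\top$ and turns on only the atom with the larger absolute read. It uses one gate. Its squared mask error is $\frac12\mathbb E(|X_j|-|X_k|)^2\le\sigma^2$. The edit $\frac12(H_++H_-)$ has squared error $1/2$ for either target. A *single block* is the atom $e_je_j^\top$, always on.

(i) Apply Theorem 1 to $s=C-d$ coordinates, if $s>0$. Cover the rest by pair blocks and at most one single block. There are $C$ atoms, $K\le d/2+1$, and the total squared edit error is at most $(d-s)/2=d-C/2$. With $b=\sqrt{2(1+\sigma^2)}/B$,

$$\eta^2\le(\sigma\sqrt s+b)^2+\sigma^2(d-s)\le(\sigma\sqrt d+b)^2.$$

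(ii) Cover all coordinates by pair blocks and at most one single block. Fix $0<\tau<1$. In $C-d$ of the pairs, replace $H_\pm$ by $(I-\tau e_je_j^\top)H_\pm$ and add the dormant atom $\tau e_je_j^\top$. These three atoms sum to the identity on the pair, so their span contains both ideal edits. The total squared edit error is at most $d/2-(C-d)$, and $\eta\le\sigma\sqrt d+\tau\sqrt{d(1+\sigma^2)}$. Take $\tau$ small. □

## B WHAT A SMALL MASK ERROR FORCES

Discard zero atoms and write $A_i=u_iv_i^\top$ with $\|v_i\|=1$. Put

$$p_i=\mathbb E\,g_i(X),\qquad b_i=\mathbb E\big[(1-g_i(X))\,|v_i^\top X|\big].$$

A *pair read* is a vector $e_j\pm e_k$ with $j\ne k$. The first lemma is a standard Gaussian averaging argument.

**Lemma 1 (Mask budget).** $\sum_i\|u_i\|\,b_i\le\sqrt{2\pi d}\,\eta$.

*Proof.* Fix $x$, put $a_i=(1-g_i(x))A_ix$, and let $\zeta$ be a standard Gaussian vector. In (4), take $t_i=1-g_i(x)$ if $\zeta^\top a_i>0$ and $t_i=0$ otherwise. This gives $\sum_i[\zeta^\top a_i]_+\le\|\zeta\|e(x)$. Averaging over $\zeta$ gives $\sum_i\|a_i\|/\sqrt{2\pi}\le\sqrt d\,e(x)$. Now average over $X$. □

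We use two classical bounds on $\Pr[|a^\top S+s|<t]$. Both hold for every shift $s\in\mathbb R$ and every $t>0$.

- If at least $r$ entries of $a$ have magnitude at least $t$, the probability is at most $2^{-r}\binom{r}{\lfloor r/2\rfloor}$ (Erdős, 1945). This is $1/2$ for $r=1$ and $3/8$ for $r=3$.
- If $a\ne0$ and $\|a\|_\infty\le t$, the probability is at most $2t/\|a\|$. Indeed, the Berry–Esseen theorem puts the distribution function of $a^\top S/\|a\|$ within $0.56\sum_l|a_l|^3/\|a\|^3\le0.56\,t/\|a\|$ of the Gaussian one (Shevtsova, 2010), and $2/\sqrt{2\pi}+1.12<2$.

**Lemma 2 (Reads that are often off).** *Every atom has $p_i\ge\frac12-4b_i$. If $d\ge2$ and $p_i\le9/16$, then $v_i$ is within distance $256\,b_i$ of a multiple of a pair read.*

*Proof.* Drop the index $i$. For every $t>0$,

$$b\ge t\big(\Pr[|v^\top X|\ge t]-p\big). \tag{5}$$

Take $t=1/4$ and condition on the noise. If $\|v\|_\infty\ge1/4$, apply the first classical bound, and otherwise apply the second. In both cases $\Pr[|v^\top X|<1/4]\le1/2$. The first claim follows from (5).

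Now let $p\le9/16$. By (5), $t\le16b$ whenever $\Pr[|v^\top X|<t]\le3/8$. Order the entries of $v$ by decreasing magnitude. Let $\delta$ be the gap between the two largest magnitudes, and let $\rho$ be the norm of the remaining entries.

Suppose $\rho>0$ and take $t=\rho/6$. If the third largest magnitude is at least $t$, the first classical bound gives probability at most $3/8$. Otherwise the second, applied to the remaining entries, gives at most $1/3$. Hence $\rho\le96b$.

Suppose $\sigma>0$ and take $t=\sigma/3$. Conditioning on $S$ gives probability at most $2/(3\sqrt{2\pi})<3/8$. Hence $\sigma\le48b$.

The two leading terms of $v^\top S$ have a sum of magnitude at least $\delta$. The rest of $v^\top X$ has expected magnitude at most $\rho+\sigma\le144b$. Thus $b\ge\frac7{16}\delta-144b$, so $\delta\le332b$. The distance from $v$ to the line through the matching pair read is $\sqrt{\rho^2+\delta^2/2}\le256b$. □

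We also use the following fact:

$$I_d=M+N\quad\Longrightarrow\quad\operatorname{rank}M\ge d-\|N\|_*. \tag{6}$$

To see it, let $P$ project onto the orthogonal complement of the range of $M$. Then $\operatorname{tr}P=\operatorname{tr}(PN)\le\|N\|_*$.

*Proof of Proposition 2.* For each $t\in(0,\frac12)$, (6) gives $\#\{i:p_i>t\}\ge d-\sum_{i:p_i\le t}\|u_i\|$. Integrate over $t$ and apply Lemmas 2 and 1:

$$K\ge\frac d2-\sum_i\|u_i\|\big[\tfrac12-p_i\big]_+\ge\frac d2-4\sqrt{2\pi d}\,\eta.$$

Finally $J\ge K+\lambda\alpha^2\eta^2$. Minimizing over $\eta$ gives the second claim. □

The last lemma uses the usual separator argument for trees.

**Lemma 3 (Cutting into blocks).** *Take $n_0$ linearly independent pair reads $r_i\in\mathbb R^d$ and an integer $\ell\ge1$. There are a set $G$ of these reads and a set $\Omega$ of coordinates, with $|G|=|\Omega|\ge n_0-2d/\ell$, and a partition of $\Omega$ into blocks of size at most $\ell$, such that:*

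*(a) each read in $G$ is either* internal*, with both coordinates in one block, or a* boundary read*, with exactly one coordinate in $\Omega$;*

*(b) each block meets at most one boundary read;*

*(c) the matrix $R$ whose rows are the restrictions $\bar r_i$ of these reads to $\Omega$ is invertible, and $\|R^{-1}\|\le\ell$.*

*Proof.* View the reads as edges of a multigraph on the coordinates. By independence, no connected component has more edges than vertices, so each has at most one cycle. In each component with more than $\ell$ vertices, delete a vertex of the cycle if there is one. This deletes at most $d/\ell$ vertices and turns these components into forests.

Root the resulting trees. While a tree has more than $\ell$ vertices, delete a deepest vertex whose subtree has more than $\ell$ vertices, and set aside the subtrees of its children. Each step disposes of more than $\ell$ vertices, so there are at most $d/\ell$ steps. All remaining components have at most $\ell$ vertices.

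Deleting these columns from the matrix of reads lowers its rank by at most $2d/\ell$. Choose an invertible submatrix $R$ of maximal size in what remains, with rows $G$ and columns $\Omega$. Let the blocks be the connected components on $\Omega$ formed by the reads of $G$ that have both coordinates in $\Omega$. This gives (a).

The matrix $R$ is block diagonal and invertible, so a block with $s$ vertices has $s$ rows. At least $s-1$ of them are internal, which gives (b).

A signed sum of the reads along a path from $j$ to $k$ equals $e_j\pm e_k$. If a block has a boundary read, its restriction is $\pm e_k$ for some $k$ in the block. Otherwise the block has a cycle. By independence, a signed sum around that cycle equals $2e_k$, for any chosen $k$ on it. In both cases, a shortest path from $j$ to such a $k$ expresses $e_j$ as a combination of the block's rows with coefficients in $[-1,1]$. Each block of $R^{-1}$ thus has entries in $[-1,1]$ and size at most $\ell$, which gives (c). □

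## C PROOF OF THE CAPACITY THEOREM

*Proof idea.* About $d$ atoms have reads close to pair reads, and almost all the others have small total norm. Lemma 3 cuts the pair reads into blocks. We then build a dual certificate for the least-squares problem (2), in two parts. The first part comes from internal reads, and a sign symmetry shows that small atoms with bounded coefficients barely affect it. The second comes from boundary reads. Small atoms can affect this part, as Theorem 1 shows, so we project out their coefficient vectors. Each projection costs at most $1/2$, because a block has at most one boundary read and that read vanishes on half the sign inputs.

*Proof of Theorem 2.* Put $\ell=\lfloor\epsilon^{-1/4}\rfloor$. By enlarging $c$, we may assume $\ell\ge32$. All implied constants are absolute. We first prove (i). The noisy input enters only through $p_i$ and $b_i$, and the certificate uses the sign vector $S$ alone.

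**Step 1: sort and round the atoms.** Lemma 1 gives

$$\sum_i\|u_i\|b_i=O\big(d/(B\ell^4)\big). \tag{7}$$

Call an atom *faint* if $b_i>\ell^{-2}$. Call any other atom *heavy* if $p_i>9/16$, and *paired* otherwise.

By (7), the faint atoms have total nuclear norm $O(d/(B\ell^2))$. By (6), at least $d-O(d/\ell^2)$ atoms are not faint. Each of them has $p_i\ge\frac12-4\ell^{-2}$ by Lemma 2, while $\sum_ip_i\le(\frac12+\ell^{-4})d$. Hence at most $d+O(d/\ell^2)$ atoms are not faint, and $O(d/\ell^2)$ atoms are heavy.

For a paired atom, Lemma 2 supplies a pair read $r_i$ and a scalar $a_i$ with

$$\|v_i-a_ir_i\|\le256\,b_i\le256\,\ell^{-2}\le\tfrac14. \tag{8}$$

In particular $|a_i|\ge1/2$. Define $A_i^\circ=a_iu_ir_i^\top$ for paired atoms, $A_i^\circ=A_i$ for heavy atoms, and $A_i^\circ=0$ for faint atoms. By (7) and (8),

$$\mu:=\sum_i\|A_i-A_i^\circ\|_*=O\big(d/(B\ell^2)\big). \tag{9}$$

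By (6), $\sum_iA_i^\circ$ has rank at least $d-\mu$. Few atoms are heavy, so the reads $r_i$ span a space of dimension $d-O(d/\ell^2)$. Apply Lemma 3 to a maximal independent subset of them. We obtain $G$, $\Omega$ and the blocks, with $n:=|G|=d-O(d/\ell)$. Call an atom *exceptional* if it is neither faint nor in $G$. There are $O(d/\ell)$ exceptional atoms.

**Step 2: find directions that the rounded atoms miss.** Split the singular value decomposition of $\sum_i(A_i-A_i^\circ)$ at the level $1/\ell$. This writes it as $N+N'$, with $\|N\|\le1/\ell$ and $\operatorname{rank}N'\le\ell\mu=O(d/\ell)$. Put $T=(I-N)^{-1}$. Then $\|T-I\|\le2/\ell$, and

$$I=\sum_iTA_i^\circ+TN'. \tag{10}$$

Regard $\mathbb R^\Omega$ as a subspace of $\mathbb R^d$. Let $\mathcal M\subseteq\mathbb R^\Omega$ consist of the vectors orthogonal to the range of $TN'$ and to $Tu_i$ for every exceptional $i$. Its codimension in $\mathbb R^\Omega$ is $O(d/\ell)$. For $x\in\{\pm1\}^d$, put

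$$\mathcal V(x)=\operatorname{span}\{\bar r_i:\ i\in G,\ r_i^\top x=0\}.$$

The $\bar r_i$ are independent and each pair read vanishes with probability $1/2$. So $\mathbb E\dim\mathcal V(S)=n/2$. We claim that

$$z^\top TA_i^\circ x=0\qquad\text{for every atom }i\text{ and every }z\in\mathcal V(x)\cap\mathcal M. \tag{11}$$

This is immediate for faint and exceptional atoms. For the others, multiply (10) on the left by $z^\top$ and restrict to $\Omega$:

$$z=\sum_{i\in G}a_i(z^\top Tu_i)\,\bar r_i.$$

The $\bar r_i$ form a basis of $\mathbb R^\Omega$, and $z\in\mathcal V(x)$. Hence $z^\top Tu_i=0$ whenever $r_i^\top x\ne0$. This proves (11).

**Step 3: build the certificate.** Let $E_j=\sum_iw_{ij}A_i$ attain the minima in (2), and put $\tilde E_j=TE_j$. Comparison with the zero edit gives $\|E_j-e_je_j^\top\|_F\le1$. Therefore $\|\tilde E_j-E_j\|_F\le4/\ell$ and $\|\tilde E_j\|_F\le3$, and

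$$d\,\mathcal E_B\ge\sum_j\|e_je_j^\top-\tilde E_j\|_F^2-O(d/\ell). \tag{12}$$

Let $Q$ be the orthogonal projector of $\mathbb R^d$ whose kernel is spanned by the coefficient vectors $(w_{ij})_{j=1}^d$ with $i\notin G$. Then $\operatorname{rank}(I-Q)\le C-n$.

Let $\mathcal V_0(x)\subseteq\mathcal V(x)$ be the span of the internal reads that vanish at $x$. Let $\mathcal V_1(x)$ be its orthogonal complement in $\mathcal V(x)$. For $s=0,1$, let $\Pi_s(x)$ be the orthogonal projector onto $\mathcal V_s(x)\cap\mathcal M$. Write $\Pi_s=\Pi_s(S)$ and $D=\operatorname{diag}(S)$, and define

$$Y_j^0=\mathbb E[\Pi_0De_jS^\top],\qquad Y_j^1=\mathbb E[\Pi_1DQe_jS^\top],\qquad Y_j=Y_j^0+Y_j^1.$$

For any vector-valued function $h$ and any matrix $M$,

$$\langle\mathbb E[h(S)S^\top],M\rangle=\mathbb E[h(S)^\top MS],\qquad \|\mathbb E[h(S)S^\top]\|_F^2\le\mathbb E\|h(S)\|^2. \tag{13}$$

The second statement is Bessel's inequality. By (11) and (13), both $Y_j^0$ and $Y_j^1$ are orthogonal to every $TA_i^\circ$.

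Put $\bar\Pi=\mathbb E[D\Pi_1D]$ and $\Lambda=\mathbb E\operatorname{tr}\Pi_0+\operatorname{tr}(\bar\Pi Q)$. The ranges of $\Pi_0$ and $\Pi_1$ are orthogonal, so (13) gives

$$\sum_j\langle Y_j,e_je_j^\top\rangle=\Lambda,\qquad \sum_j\|Y_j\|_F^2\le\Lambda.$$

Since $\|M\|_F^2\ge2\langle Y,M\rangle-\|Y\|_F^2$ for all $M$ and $Y$,

$$\sum_j\|e_je_j^\top-\tilde E_j\|_F^2\ \ge\ \Lambda-2\sum_j\langle Y_j^0,\tilde E_j\rangle-2\sum_j\langle Y_j^1,\tilde E_j\rangle. \tag{14}$$

We next bound $\Lambda$. Both $\mathcal V(x)$ and $\mathcal V_0(x)$ are orthogonal sums over the blocks. They differ only on blocks that have a boundary read vanishing at $x$. Let $L(x)$ be the diagonal projector onto those blocks. Then $D\Pi_1D\preceq DL(S)D=L(S)$. By Lemma 3(b), $\mathbb EL(S)\preceq\frac12I$, so $\bar\Pi\preceq\frac12I$. Hence

$$\Lambda\ \ge\ \mathbb E\operatorname{tr}(\Pi_0+\Pi_1)-\frac{C-n}{2}\ \ge\ \frac n2-\frac{C-n}{2}-O(d/\ell)\ =\ d-\frac C2-O(d/\ell). \tag{15}$$

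It remains to show that the two sums on the right of (14) are $O(d/\ell)$.

**Step 4: bound the internal part.** For vectors $u$ and $v$,

$$\langle Y_j^0,uv^\top\rangle=\sum_kv_k\,\mathbb E[(\Pi_0u)_jS_jS_k].$$

This vanishes for $j\notin\Omega$. For $j\in\Omega$, let $\Gamma(j)$ be the block containing $j$. Flipping all signs in $\Gamma(j)$ does not change which internal reads vanish, so it preserves $\Pi_0$. It negates $S_jS_k$ for $k\notin\Gamma(j)$. Only the terms with $k\in\Gamma(j)$ therefore remain. By Cauchy–Schwarz,

$$\sum_j|\langle Y_j^0,uv^\top\rangle|\le\big(\mathbb E\|\Pi_0u\|^2\big)^{1/2}\Big(\sum_{j\in\Omega}\sum_{k\in\Gamma(j)}v_k^2\Big)^{1/2}\le\sqrt\ell\,\|u\|\,\|v\|.$$

The singular value decomposition extends this to $\sum_j|\langle Y_j^0,M\rangle|\le\sqrt\ell\,\|M\|_*$ for every $M$. Using $Y_j^0\perp TA_i^\circ$ and (9),

$$\Big|\sum_j\langle Y_j^0,\tilde E_j\rangle\Big|\le B\sum_{i,j}|\langle Y_j^0,T(A_i-A_i^\circ)\rangle|\le2B\sqrt\ell\,\mu=O(d/\ell). \tag{16}$$

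**Step 5: bound the boundary part.** Work in the Euclidean space of $d\times d$ matrices. Let $\mathsf P$ project onto $\operatorname{span}\{TA_i:i\in G\}$, and let $\mathsf P^\circ$ project onto $\operatorname{span}\{TA_i^\circ:i\in G\}$. We first compare these projectors in Hilbert–Schmidt norm.

Put $y_i=Tu_i/\|Tu_i\|$, and define $\Psi\theta=\sum_{i\in G}\theta_iy_ir_i^\top$ for $\theta\in\mathbb R^G$. Restricting $\Psi\theta$ to the columns in $\Omega$ and multiplying on the right by $R^{-1}$ gives the matrix with columns $\theta_iy_i$. By Lemma 3(c), $\|\Psi\theta\|_F\ge\|\theta\|/\ell$. So $\mathsf P^\circ=\Psi\Psi^+$ has rank $n$, and the pseudoinverse satisfies $\|\Psi^+\|\le\ell$.

The matrix $y_iv_i^\top/a_i$ lies in the range of $\mathsf P$. By (8), it is within $O(\ell^{-2})$ of $y_ir_i^\top$. Since $\operatorname{rank}\mathsf P\le n$,

$$\|\mathsf P(1-\mathsf P^\circ)\|_{\rm HS}^2\le n-\operatorname{tr}(\mathsf P\mathsf P^\circ)=\|(1-\mathsf P)\mathsf P^\circ\|_{\rm HS}^2\le\ell^2\|(1-\mathsf P)\Psi\|_{\rm HS}^2=O(d/\ell^2).$$

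By (13), the map $z\mapsto\sum_jz_jY_j^1$ has operator norm at most one. Its range lies in the kernel of $\mathsf P^\circ$. Therefore

$$\sum_j\|\mathsf PY_j^1\|_F^2\le\|\mathsf P(1-\mathsf P^\circ)\|_{\rm HS}^2=O(d/\ell^2).$$

Put $E_j'=\sum_kQ_{jk}\tilde E_k$. By the choice of $Q$, the atoms outside $G$ cancel from $E_j'$, so $\mathsf PE_j'=E_j'$. Also $\sum_j\|E_j'\|_F^2\le\sum_j\|\tilde E_j\|_F^2\le9d$. Since $Q$ is a symmetric projector, $Y_j^1=\sum_kQ_{jk}Y_k^1$. Thus, by Cauchy–Schwarz,

$$\Big|\sum_j\langle Y_j^1,\tilde E_j\rangle\Big|=\Big|\sum_j\langle\mathsf PY_j^1,E_j'\rangle\Big|=O(d/\ell). \tag{17}$$

Combining (12) and (14)–(17) gives $\mathcal E_B\ge1-C/(2d)-O(1/\ell)$. This proves (i).

**Unbounded coefficients.** For (ii), run Steps 1 and 2 with $B=1$. In Step 3, use the minimizers for $\mathcal E_\infty$, and take $\mathcal V_0=\{0\}$ and $\mathcal V_1=\mathcal V$. Then $Y_j^0=0$, so Step 4 is not needed. No other step uses a bound on the coefficients. The estimate $\bar\Pi\preceq I$ replaces (15) by

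$$\Lambda\ge\frac n2-(C-n)-O(d/\ell)=\frac{3d}{2}-C-O(d/\ell).$$

Step 5 is unchanged, and (ii) follows. □

## D FINITE PENALTIES AND GROUP ERASURE

*Proof of Corollary 1.* (i) The hypotheses give $\sigma\le1$, so (3) gives $\eta^2\le2\sigma^2d+8/B^2$. The decomposition of Theorem 1 therefore has

$$J\le\frac{d+1}{2}+\frac{\xi d}{8}+\frac{8\lambda}{B^2}\le d\big(\tfrac12+0.24\,\xi\big).$$

By Proposition 2,

$$(1+\xi)\inf J\ge(1+\xi)\,d\big(\tfrac12-0.126\,\xi\big)\ge d\big(\tfrac12+0.248\,\xi\big).$$

(ii) Pair blocks are available at every capacity $C\ge d$, and they give $J\le d(1+\xi/16)/2$. A decomposition within a factor $1+\xi$ of the infimum thus has $J\le(\frac12+\xi)d$. Hence $K\le(\frac12+\xi)d$ and $\alpha^2\lambda\eta^2\le3d/2$. Apply Theorem 2(i) with $\epsilon=\xi+2B/(\alpha\sqrt\lambda)$. □

*Proof of Theorem 3.* (i) We use the theorem of Kashin (1977) in the following form; see also Lyubarskii & Vershynin (2010, Theorem 2.2). There is an absolute constant $c_0$ and, for each $d$, a real $d\times2d$ matrix $F$ with orthonormal rows, such that every $y\in\mathbb R^d$ equals $F\theta$ for some $\theta$ with $\|\theta\|_\infty\le c_0\|y\|/\sqrt{2d}$.

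Use the $2d$ columns of $F$ as the vectors $f_a$ in Section 3, with $\beta=c_0\sqrt k/(B\sqrt{2d})$. For $|U|\le k$, the dormant atoms produce $\mathbf 1_Ue_1^\top$ with coefficients in $[-B,B]$. Adding the spokes indexed by $U\setminus\{1\}$ gives $\sum_{j\in U}e_je_j^\top$. At $\sigma=0$, only the dormant atoms contribute to (4), so $\eta\le\beta\sqrt{2d}=c_0\sqrt k/B$.

(ii) Fix a sign input $x$. Let $P_x$ project onto the orthogonal complement of the vectors $A_ix$ with $g_i(x)>3/4$. By Markov's inequality, $\mathbb E\operatorname{tr}P_S\ge d-\frac43K\ge d/9$.

Let $w$ erase $U$. As in Lemma 2 of MF, consider the two choices $t_i^\pm=[\pm w_i]_+/(4B)$ on the atoms with $g_i(x)\le3/4$, with $t_i^\pm=0$ on the rest. Both are allowed in (4). Taking their difference gives

$$\|P_x\operatorname{diag}(x)\mathbf 1_U\|=\Big\|P_x\sum_{i:\,g_i(x)\le3/4}w_iA_ix\Big\|\le8B\,e(x). \tag{18}$$

For a uniformly random set $U$ of size $k$,

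$$\mathbb E\,\mathbf 1_U\mathbf 1_U^\top=\frac{k(d-k)}{d(d-1)}I+\frac{k(k-1)}{d(d-1)}\mathbf 1\mathbf 1^\top\succeq\frac{k}{2d}I.$$

Square (18) and average over $U$ and $x$. This gives $k/18\le64B^2\eta^2$, so $\eta\ge\sqrt k/(34B)$. □
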